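# Optimal Weights for Block-sparse Signals: A Short Proof of Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a block-sparse signal whose blocks are divided into $L$ sets, each with a known number of non-zero blocks. Daei, Haddadi and Amini found optimal weights for $\ell_{1,2}$ minimization in this model. Their main theorem says that, up to an error term, the weighted problem needs as many measurements as the $L$ smaller unweighted problems together. We give a short proof with a smaller error term. The lower bound is an inclusion of descent cones. The upper bound comes from one application of the Gaussian Poincaré inequality, which shows that the usual estimate of the statistical dimension is never too large by more than $1$. The two measurement thresholds therefore differ by a number between $0$ and $L$, whatever the dimension, block length and sparsity.

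## I. Introduction

In compressed sensing, a structured vector $x\in\mathbb R^n$ is to be found from $y=Ax$, where the random matrix $A$ has fewer rows than columns. Here $x$ consists of $q$ blocks $\mathcal V_1,\dots,\mathcal V_q$ of length $k$, some of which vanish. As prior information, we are given a partition $\mathcal P_1,\dots,\mathcal P_L$ of the blocks and the number $s_i$ of non-zero blocks in each $\mathcal P_i$. To use it, one assigns a weight $\omega_i\ge0$ to each set and solves

$$
\min_{z\in\mathbb R^n}\ f_\omega(z):=\sum_{i=1}^L\omega_i\sum_{b\in\mathcal P_i}\|z_{\mathcal V_b}\|_2\qquad\text{s.t.}\quad Az=y. \tag{1}
$$

Let $m(\omega)$ be the number of measurements that (1) requires. Let $m_i$ be the number that unweighted $\ell_{1,2}$ minimization requires for the subvector $x_{\mathcal P_i}$ alone. Both are divided by $q$, and Section III defines them precisely. The main theorem of Daei, Haddadi and Amini [1, Theorem 3] states that certain explicit weights $\omega^*$ satisfy

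$$
-\frac{2}{\sqrt{qL}}\ \le\ m(\omega^*)-\sum_{i=1}^L m_i\ \le\ \frac{2}{\sqrt q}\sum_{i=1}^L\frac1{\sqrt{s_i}}. \tag{2}
$$

### A. Contributions

For the same weights, we prove

$$
0\ \le\ m(\omega^*)-\sum_{i=1}^L m_i\ \le\ \frac Lq. \tag{3}
$$

Since $s_i\le q$, the right side of (2) is at least $2L/q$. Hence (3) implies (2).

The proof uses textbook convexity and the fact that a 1-Lipschitz function of a standard Gaussian vector has variance at most one. It uses no lemma of [1] and no earlier error estimate for the statistical dimension. It also gives the formula for $\omega^*$ and its uniqueness, and shows that no other weights can lower the threshold by more than one measurement.

### B. Related works and Key Differences

For $k=1$ and $L=2$, Oymak, Khajehnejad and Hassibi [3] proved additivity for upper bounds on the thresholds. Flinth [4] treated $k=1$ and every $L$, with lower bounds and an equation for the weights. That equation also appears in Díaz et al. [5]. Flinth remarked that the weights can be optimized one at a time, and we follow this remark. It replaces the multivariate strict convexity lemma of [1].

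The remaining difficulty is to compare the statistical dimension with its computable upper bound. Both [1] and [4] do so by citing a theorem of Amelunxen, Lotz, McCoy and Tropp [2, Theorem 4.3]. Its proof differentiates the squared distance to a dilated subdifferential with respect to the dilation, linearizes at the best dilation, and combines two variance bounds by the Cauchy–Schwarz inequality. The resulting error is a ratio of norms. To apply it, one replaces $x$ by an auxiliary vector and estimates this ratio for the weighted problem and for each smaller problem. The same error bound is used in the recent work [8].

Our argument differs in two places. First, the lower bound in (3) is a containment of cones, so it needs no error estimate. Second, we choose the dilation by the intermediate value theorem so that the error is exactly the variance of one 1-Lipschitz function. This step needs no derivative in the dilation, no linearization and no auxiliary vector, and it leaves no ratio to estimate.

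Foygel and Mackey [6, Proposition 1] obtained a constant error for unsquared distances under a decomposability assumption, and Daei et al. [7] extended that approach. On the scale of the statistical dimension, those errors grow with the Gaussian width of the cone. To our knowledge, the bound $1$ in Proposition 1 is new.

Some of its ingredients are not new. The random dilation $T$ in Appendix B and the use of a Gaussian variance bound come from [2]. The difference of squared distances in that appendix is a log-likelihood ratio, and gradients of such differences are used by Han, Sen and Shen [9]. Taking a signed square root of a log-likelihood ratio is a classical device in statistics [10].

Section II lists the standard facts we need, and Section III fixes the model. Section IV estimates the number of measurements. Section V finds the weights and states the main theorem, and Section VI concludes. Proofs are collected in the Appendix.

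*Notation.* We write $(a)_+=\max\{a,0\}$, and $\|z\|_{1,2}$ for the sum of the Euclidean norms of the blocks of $z$. The vector $g$ is standard Gaussian. The polar of a cone $\mathcal D$ is $\mathcal D^\circ=\{v:\langle v,z\rangle\le0\text{ for all }z\in\mathcal D\}$. The Euclidean projection onto a closed convex set $\mathcal S$ is $\Pi_{\mathcal S}$.

## II. Preliminaries

### A. Subdifferentials and Descent Cones

Let $f$ be a seminorm. Its subdifferential and descent cone at $x$ are

$$
\begin{aligned}
\partial f(x)&=\{v: f(z)\ge f(x)+\langle v,z-x\rangle\text{ for all }z\},\\
\mathcal D(f,x)&=\{z: f(x+\varepsilon z)\le f(x)\text{ for some }\varepsilon>0\}.
\end{aligned}
$$

The set $\partial f(x)$ is non-empty, compact and convex. Taking $z=0$ and $z=2x$ shows that

$$
\langle v,x\rangle=f(x)\qquad\text{for all }v\in\partial f(x). \tag{4}
$$

The definitions give $t\,\partial f(x)\subseteq\mathcal D(f,x)^\circ$ for all $t\ge0$. If $f(x)>0$, then by [11, Corollary 23.7.1],

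$$
\mathcal D(f,x)^\circ=\bigcup_{t\ge0}t\,\partial f(x). \tag{5}
$$

### B. Projections

Let $\mathcal S$ be non-empty, closed and convex. Then $\operatorname{dist}^2(\cdot,\mathcal S)$ is continuously differentiable, and [12]

$$
\nabla\operatorname{dist}^2(u,\mathcal S)=2(u-\Pi_{\mathcal S}u), \tag{6}
$$

$$
\|z-\Pi_{\mathcal S}u\|_2^2\le\|u-z\|_2^2-\operatorname{dist}^2(u,\mathcal S)\qquad\text{for all }z\in\mathcal S. \tag{7}
$$

Inequality (7) is a rearrangement of $\langle u-\Pi_{\mathcal S}u,\,z-\Pi_{\mathcal S}u\rangle\le0$.

### C. Statistical Dimension

The statistical dimension of a convex cone $\mathcal D$ is

$$
\delta(\mathcal D)=\mathbb E\operatorname{dist}^2(g,\mathcal D^\circ).
$$

Polarity reverses inclusions and respects products, and squared distances add over products. Hence $\delta$ is monotone under inclusion and additive over products [2, Proposition 3.1].

For Gaussian $A$, recovery of $x$ by minimizing $f$ passes from failure to success when the number of rows is near $\delta(\mathcal D(f,x))$ [2, Theorem II]. As in [1], we take this quantity as the definition of the required number of measurements.

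### D. Gaussian Poincaré Inequality

Every 1-Lipschitz function $h:\mathbb R^n\to\mathbb R$ satisfies [13, Section 3.7]

$$
\operatorname{Var}h(g)\le1. \tag{8}
$$

## III. Model and Methodology

Let $n=qk$, and let the sets $\mathcal P_i$ be non-empty. The accuracy and the relative size of $\mathcal P_i$ are

$$
\alpha_i=\frac{s_i}{|\mathcal P_i|},\qquad\rho_i=\frac{|\mathcal P_i|}{q}.
$$

The subvector $x_{\mathcal P_i}\in\mathbb R^{k|\mathcal P_i|}$ consists of the blocks in $\mathcal P_i$. Let $\mathcal C_i$ and $\mathcal D_i$ be the subdifferential and the descent cone of $\|\cdot\|_{1,2}$ at $x_{\mathcal P_i}$. The quantities in (2) and (3) are

$$
m(\omega)=\frac{\delta(\mathcal D(f_\omega,x))}{q},\qquad m_i=\frac{\delta(\mathcal D_i)}{q}.
$$

The next two sections answer two questions in turn.

1. How far is a threshold from its computable upper bound?
2. Which weights minimize that bound, and how does their threshold compare with $\sum_i m_i$?

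## IV. Number of Measurements

Let $R$ be the Euclidean norm of a standard Gaussian vector in $\mathbb R^k$. For $t\ge0$, put

$$
\psi_i(t)=\alpha_i(k+t^2)+(1-\alpha_i)\,\mathbb E(R-t)_+^2 .
$$

We begin with a standard computation, which is also made in [1, Lemma 1].

**Lemma 1.** *For all $t\ge0$ and $\omega\in\mathbb R_+^L$,*

$$
\frac1q\,\mathbb E\operatorname{dist}^2(g_{\mathcal P_i},t\,\mathcal C_i)=\rho_i\psi_i(t),\qquad
\frac1q\,\mathbb E\operatorname{dist}^2(g,t\,\partial f_\omega(x))=\sum_{i=1}^L\rho_i\psi_i(t\omega_i). \tag{9}
$$

*Consequently,*

$$
m(\omega)\le\widehat m(\omega):=\inf_{t\ge0}\sum_{i=1}^L\rho_i\psi_i(t\omega_i). \tag{10}
$$

The proof is in Appendix A.

The next result is the main step. It says that bounds of this kind lose at most one measurement.

**Proposition 1.** *Let $f$ be a seminorm on a Euclidean space, and let $f(x)>0$. Then*

$$
\inf_{t\ge0}\mathbb E\operatorname{dist}^2(g,t\,\partial f(x))\le\delta(\mathcal D(f,x))+1 .
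$$

The proof is in Appendix B.

**Remark** (Prior work). In [2, Theorem 4.3], the error term is $2\|x\|_2\max_{v\in\partial f(x)}\|v\|_2/f(x)$. By (4), this is always at least $2$. For $f=f_\omega$ with $f_\omega(x)>0$, Lemma 1 and Proposition 1 give

$$
\widehat m(\omega)-\frac1q\le m(\omega)\le\widehat m(\omega), \tag{11}
$$

which improves both error bounds in [1, Proposition 2].

## V. Optimal Weights

Following [1], we call weights optimal if they minimize $\widehat m$. The next statement recovers the weights of [1, Proposition 3].

**Proposition 2.** *Suppose that every $\alpha_i>0$. Then $\psi_i$ has a unique minimizer $\omega_i^*\ge0$, which is the only non-negative solution of*

$$
\alpha_i\omega_i^*=\frac{1-\alpha_i}{2^{k/2-1}\Gamma(k/2)}\int_{\omega_i^*}^\infty(u-\omega_i^*)\,u^{k-1}e^{-u^2/2}\,du. \tag{12}
$$

*The vector $\omega^*$ minimizes $\widehat m$. If $x$ has a zero block, the minimizers of $\widehat m$ are exactly the positive multiples of $\omega^*$.*

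The proof is in Appendix C. If $x$ has no zero block, then $\widehat m$ is the constant $k$.

**Theorem 1.** *Every $\omega\in\mathbb R_+^L$ satisfies $m(\omega)\ge\sum_i m_i$. If every $\alpha_i>0$, then the weights (12) satisfy*

$$
\sum_{i=1}^L m_i\ \le\ m(\omega^*)\ \le\ \sum_{i=1}^L m_i+\frac Lq .
$$

*In particular, (2) holds.*

The proof is in Appendix D.

These weights are also nearly optimal for the true threshold. For every $\omega\ne0$, (11) and Proposition 2 give

$$
m(\omega^*)\le\widehat m(\omega^*)\le\widehat m(\omega)\le m(\omega)+\frac1q .
$$

**Remark** (Sets of accuracy zero). If some $\alpha_i=0$, then (12) has no finite solution and the right side of (2) is infinite. The lower bound still holds for all weights. One may also set $\omega_i^*=\infty$, meaning the constraint $z_{\mathcal P_i}=0$. Such a set contributes a factor $\{0\}$ to the descent cone and has $m_i=0$. Deleting these sets shows that (3) remains true.

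**Remark** (The smaller problems). We take $x_{\mathcal P_i}$ to be a subvector. This agrees with the notation of [1], with the description of the result in [1, Section I-A], and with [3], [4]. The statement of [1, Theorem 3], however, writes $x_{\mathcal P_i}\in\mathbb R^n$. If this is read as padding with zeros, the upper bound in (2) still follows from Theorem 1, but the lower bound is false. Appendix E proves both claims.

## VI. Conclusion

No choice of weights can bring the threshold below the sum of the separate thresholds, because the weighted descent cone contains the product of the separate cones. Giving each set its own best dilation attains this sum up to one measurement per set. The estimate behind this holds for every seminorm, so it also applies to nuclear norm and total variation minimization.

## Appendix

### A. Proof of Lemma 1

The subdifferential of a sum of functions of disjoint variables is the product of their subdifferentials. Thus

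$$
\partial f_\omega(x)=\omega_1\mathcal C_1\times\dots\times\omega_L\mathcal C_L,
$$

and each $\mathcal C_i$ is itself a product over the blocks in $\mathcal P_i$.

For a non-zero block, the factor is a single unit vector $e$, and $\mathbb E\|g_{\mathcal V_b}-te\|_2^2=k+t^2$. For a zero block, the factor is the unit ball, and the distance from $g_{\mathcal V_b}$ to the ball of radius $t$ is $(\|g_{\mathcal V_b}\|_2-t)_+$. Adding the expected squared distances gives (9). The inclusion $t\,\partial f_\omega(x)\subseteq\mathcal D(f_\omega,x)^\circ$ gives (10). ∎

### B. Proof of Proposition 1

Put $\mathcal C=\partial f(x)$ and $\mathcal K=\mathcal D(f,x)^\circ$. By (4) and (5), the projection $\Pi_{\mathcal K}u$ lies in $T(u)\,\mathcal C$, where

$$
T(u)=\frac{\langle\Pi_{\mathcal K}u,x\rangle}{f(x)}\ge0 .
$$

For $t\ge0$, define

$$
G_t(u)=\operatorname{dist}^2(u,t\mathcal C)-\operatorname{dist}^2(u,\mathcal K)\ge0,\qquad
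r_t(u)=\operatorname{sgn}\big(T(u)-t\big)\sqrt{G_t(u)} .
$$

The function $T$ is continuous, and $G_t(u)$ is continuous in $(t,u)$ because $\mathcal C$ is bounded. Also $G_t(u)=0$ when $T(u)=t$. Hence $r_t(u)$ is continuous in $(t,u)$, and $r_t^2=G_t$.

*Each $r_t$ is 1-Lipschitz.* Where $r_t(u)\ne0$, its sign is locally constant. There (6) gives

$$
\|\nabla r_t(u)\|_2=\frac{\|\Pi_{\mathcal K}u-\Pi_{t\mathcal C}u\|_2}{\sqrt{G_t(u)}}\le1,
$$

where the inequality is (7) with $\mathcal S=\mathcal K$ and $z=\Pi_{t\mathcal C}u$. The mean value theorem now gives the Lipschitz bound along any segment. (If $r_t$ has zeros on the segment, apply it before the first zero and after the last.)

*Some $r_\tau$ has mean zero.* We have $r_t(0)=-ct$, where $c=\operatorname{dist}(0,\mathcal C)$ is positive by (4). The Lipschitz bound gives $|r_t(g)+ct|\le\|g\|_2$. So $t\mapsto\mathbb E\,r_t(g)$ is continuous, by dominated convergence, and tends to $-\infty$. It is non-negative at $t=0$ because $T\ge0$. It therefore vanishes at some $\tau\ge0$.

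For this $\tau$, (8) yields

$$
\mathbb E\operatorname{dist}^2(g,\tau\mathcal C)-\delta(\mathcal D(f,x))=\mathbb E\,r_\tau(g)^2=\operatorname{Var}r_\tau(g)\le1 .\qquad∎
$$

### C. Proof of Proposition 2

We have

$$
\tfrac12\psi_i'(t)=\alpha_it-(1-\alpha_i)\,\mathbb E(R-t)_+ .
$$

This function is continuous, strictly increasing, non-positive at $0$, and unbounded above. It has exactly one zero $\omega_i^*$, which is the unique minimizer of $\psi_i$ and is positive if $\alpha_i<1$. Inserting the density of $R$ gives (12).

It follows that $\widehat m(\omega)\ge\sum_i\rho_i\psi_i(\omega_i^*)$ for all $\omega$. The infimum in (10) is attained, since $\psi_i(t)\ge\alpha_it^2$. So equality holds exactly when $t\omega=\omega^*$ for some $t\ge0$. If $x$ has a zero block, then $\omega^*\ne0$, which forces $t>0$. ∎

### D. Proof of Theorem 1

Suppose that $z_{\mathcal P_i}\in\mathcal D_i$ for every $i$. By convexity, any small enough $\varepsilon>0$ satisfies

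$$
\|x_{\mathcal P_i}+\varepsilon z_{\mathcal P_i}\|_{1,2}\le\|x_{\mathcal P_i}\|_{1,2}\qquad\text{for all }i.
$$

Multiplying by $\omega_i$ and adding shows that

$$
\mathcal D_1\times\dots\times\mathcal D_L\subseteq\mathcal D(f_\omega,x).
$$

Since $\delta$ is monotone and additive, $\sum_i m_i\le m(\omega)$.

For the upper bound, take $t=1$ in (10). Then apply Proposition 1 to $\|\cdot\|_{1,2}$ at each $x_{\mathcal P_i}\ne0$, using the first identity in (9):

$$
m(\omega^*)\le\sum_{i=1}^L\rho_i\psi_i(\omega_i^*)=\sum_{i=1}^L\min_{t\ge0}\rho_i\psi_i(t)\le\sum_{i=1}^L\Big(m_i+\frac1q\Big).
$$

Finally, $1/q\le2/\sqrt{qs_i}$ for every $i$, so (2) follows. ∎

### E. Padding with Zeros

This appendix is not needed for Theorem 1. Let $\widetilde m_i$ be defined like $m_i$, but for the vector in $\mathbb R^n$ that equals $x$ on $\mathcal P_i$ and vanishes elsewhere. Its descent cone contains $\mathcal D_i\times\{0\}$. Hence $\widetilde m_i\ge m_i$, and the upper bounds in (2) and (3) hold with $\widetilde m_i$ in place of $m_i$.

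For the lower bound, take $L=2$, $\rho_1=\rho_2=\frac12$ and $\alpha_1=\alpha_2=\frac23$, with $q$ divisible by $6$. One third of the blocks of each padded vector are non-zero. For all $t\ge0$,

$$
\tfrac13t^2+\tfrac23(R-t)_+^2\ge\tfrac29R^2,
$$

and $\mathbb ER^2=k$. Applying (11) to a padded vector with unit weights gives $\widetilde m_i\ge\frac{5k}9-\frac1q$. Since $m(\omega^*)\le n/q=k$,

$$
m(\omega^*)-\widetilde m_1-\widetilde m_2\le-\frac k9+\frac2q .
$$

For large $q$, this is less than $-2/\sqrt{2q}$. ∎

## References

[1] S. Daei, F. Haddadi, and A. Amini, "Exploiting prior information in block-sparse signals," arXiv:1804.08444, 2018.

[2] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, vol. 3, 2014. arXiv:1303.6672.

[3] S. Oymak, M. A. Khajehnejad, and B. Hassibi, "Recovery threshold for optimal weight $\ell_1$ minimization," in *Proc. IEEE Int. Symp. Information Theory*, 2012.

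[4] A. Flinth, "Optimal choice of weights for sparse recovery with prior information," *IEEE Trans. Inf. Theory*, vol. 62, 2016. arXiv:1506.09054.

[5] M. Díaz, M. Junca, F. Rincón, and M. Velasco, "Compressed sensing of data with a known distribution," *Appl. Comput. Harmon. Anal.*, vol. 45, 2018. arXiv:1603.05533.

[6] R. Foygel and L. Mackey, "Corrupted sensing: Novel guarantees for separating structured signals," *IEEE Trans. Inf. Theory*, vol. 60, 2014. arXiv:1305.2524.

[7] S. Daei, F. Haddadi, A. Amini, and M. Lotz, "On the error in phase transition computations for compressed sensing," *IEEE Trans. Inf. Theory*, vol. 65, 2019. arXiv:1806.10583.

[8] V. K. Ky, "Fisher widths: Local learning geometry and anisotropic recovery," arXiv:2607.20578, 2026.

[9] Q. Han, B. Sen, and Y. Shen, "High dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints," *Ann. Statist.*, vol. 50, 2022. arXiv:2010.03145.

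[10] O. E. Barndorff-Nielsen, "Inference on full or partial parameters based on the standardized signed log likelihood ratio," *Biometrika*, vol. 73, 1986.

[11] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[12] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017, Chapters 3 and 12.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
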